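# Lossless Low-Precision Sampling: Exact SGHMC and SGLD with a Constant Number of Bits per Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

Storing the weights of a stochastic gradient sampler in low precision saves memory, but it changes the distribution being sampled, and existing corrections need more bits as the step size shrinks. We show that neither loss is necessary when the sampler can re-read its random numbers. We construct a gradient accumulator under which Stochastic Gradient Hamiltonian Monte Carlo (SGHMC) and Stochastic Gradient Langevin Dynamics (SGLD) have *exactly* the trajectory law of their full-precision versions, for arbitrary adaptive gradients. If weights and gradients have average magnitudes at most $R$ and $G$, it stores $\log_2(RG)+O(1)$ bits per weight in expectation, whatever the dimension, the step size and the length of the run. Momentum costs $O(1)$ further bits, plus $3\log_2(\sqrt u\,G/\gamma)$ when the friction $\gamma$ is below $\sqrt u\,G$, where $u$ is the inverse mass. These counts are optimal up to an additive constant. With a Gaussian prior of scale $R_0$ and likelihood gradients of Euclidean norm at most $\Gamma$, SGLD can even be run to high accuracy in $\tilde O(1+R_0^2\Gamma^2)$ bits *in total*, with no dependence on the dimension.

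## 1 Introduction

Memory limits the size of the models that can be trained, and reduced precision is a standard way to save it (Gupta et al., 2015; Micikevicius et al., 2018). The gradient accumulator, which holds the running weights, is especially hard to compress. A single update is much smaller than the weight it modifies, so the accumulator is usually kept in full precision or given a resolution tied to the step size (Golovin et al., 2013).

Samplers add noise on purpose, so one may hope that they can absorb rounding for free. Zhang et al. (2022) pursued this idea for SGLD (Welling & Teh, 2011). They found that low-precision accumulators inflate the variance of the samples, and introduced a variance-corrected quantizer. Wang et al. (2024) carried the analysis to SGHMC (Chen et al., 2014) and to non-log-concave targets. With quantization gap $\Delta$, their best Wasserstein bound for low-precision accumulators on such targets contains the term $\epsilon^{-1}\log(1/\epsilon)\sqrt\Delta$. They also note that variance correction fails for small step sizes.

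Both works aim at a low-precision accumulator that behaves like a full-precision one. We show that such an accumulator exists, and we determine how many bits it needs. The additional resource is the ability to regenerate a random number from its address, as counter-based generators do. We model this as a read-only random tape.

**Table 1:** Memory between steps. Here $\eta$ is the step size, $\log_2^+=\max(\log_2,0)$, and $C$ is an absolute constant. The SGHMC row assumes velocities of order $\sqrt u$.

| Accumulator | Trajectory law | Memory |
|---|---|---|
| Stochastic or variance-corrected rounding | biased | known bounds need more bits as $\epsilon\to0$ |
| Exact dithering at every step, SGLD | exact | $\log_2(R/\sqrt\eta)\pm C$ bits per weight |
| **SGLD** (Theorems 1, 3) | exact | $\log_2(RG)\pm C$ bits per weight |
| **SGHMC** (Theorems 1, 3) | exact | $\log_2(RG)+3\log_2^+(\sqrt uG/\gamma)\pm C$ bits per weight |
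| **SGLD, Gaussian prior** (Theorem 4) | within $\delta$ | $\tilde O(1+R_0^2\Gamma^2)$ bits in total |

The paper makes three contributions.

- We give a lossless accumulator for SGHMC and SGLD. Its memory per weight does not depend on the step size, and its running time per weight is polylogarithmic. Every distributional guarantee for the full-precision chain transfers unchanged, with or without log-concavity.
- We prove a matching lower bound for every friction. Momentum never lowers the number of bits needed in the worst case, and at low friction it raises that number by an explicit amount.
- We show that a Gaussian prior can remove the need to store even one bit per weight. The total memory is then governed by the strength of the likelihood, and our bound is tight up to logarithmic factors until it reaches the dimension.

In short, a sampler needs to resolve its weights only to the scale $1/G$, however small its steps are.

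The closest earlier work is on channel simulation, which encodes a noisy value in few bits using shared randomness (Harsha et al., 2010; Havasi et al., 2019; Flamich & Gündüz, 2026). Building on Wilson (2000), Hegazy et al. (2024) make quantization error exactly Gaussian and use this to reduce communication in the federated Langevin method of Vono et al. (2022). Applying their quantizer to the weights at every step gives the second row of Table 1. Our problem is different, because the messages of all past steps must be merged into one short state.

We borrow several other ideas. Noise is regenerated from seeds by Malladi et al. (2023) and Kalinin et al. (2026), and Li et al. (2020) use random-access Brownian paths. Noise attached to dyadic intervals appears in private counting (Dwork et al., 2010). Passing an error forward resembles error feedback (Seide et al., 2014). Absorbing a displacement into future noise is a familiar coupling device (Arnaudon et al., 2006; Banerjee & Kendall, 2016). To our knowledge, the resulting accumulators and their memory bounds are new.

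## 2 Preliminaries

### 2.1 SGLD and SGHMC

Both algorithms update each of the $d$ coordinates by
$$z_{k+1}=Az_k+Bg_k+\xi_k,\qquad \xi_k\sim\mathcal N(0,\Sigma),\qquad z_0=0,\tag{1}$$
where $g_k$ is the gradient estimate and the noises are independent. For SGLD, $z=x$, $A=1$, $B=-\eta$ and $\Sigma=2\eta$.

For SGHMC, $z=(x,v)^\top$. Put $\beta(t)=(1-e^{-\gamma t})/\gamma$ and
$$A(t)=\begin{pmatrix}1&\beta(t)\\0&e^{-\gamma t}\end{pmatrix},\quad 
B(t)=-u\begin{pmatrix}(t-\beta(t))/\gamma\\ \beta(t)\end{pmatrix},\quad
\Sigma(t)=2\gamma u\int_0^t\begin{pmatrix}\beta(r)\\e^{-\gamma r}\end{pmatrix}\begin{pmatrix}\beta(r)\\e^{-\gamma r}\end{pmatrix}^{\!\top}dr .$$
Then $(A,B,\Sigma)$ are the values at $t=\eta$. This is the scheme of Cheng et al. (2018) used by Wang et al. (2024), and it solves the underdamped dynamics exactly when the force is frozen. The latter paper prints the first entry of $B$ with the opposite sign. Theorem 1 holds for either sign.

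### 2.2 Low-Precision Accumulators

A *gradient source* is any measurable rule that computes $g_k$ from $z_0,\dots,z_k$ and private randomness $\mathcal R$. This covers minibatches, clipping, and gradients computed in low precision at rounded weights.

The *tape* $\omega$ is a read-only array of independent Gaussian and uniform variables, independent of $\mathcal R$. An *accumulator* keeps a binary string $\mathsf s_k$, taken from a prefix-free set for each $k$, and operates by
$$z_k=\mathrm{Dec}_k(\mathsf s_k,\omega),\qquad \mathsf s_{k+1}=\mathrm{Enc}_k(\mathsf s_k,g_k,\omega).$$
Its memory is the length $|\mathsf s_k|$. As in Woodworth & Srebro (2019), we count only what is retained between gradient evaluations. Weights are decoded on demand, and temporary arithmetic is exact.

**Definition 1.** An accumulator is *lossless* if, for every gradient source, $(\mathcal R,z_0,z_1,\dots)$ has the same law as under (1).

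Without a tape, $z_k$ takes countably many values, so no accumulator is lossless.

## 3 Lossless Low-Precision SGHMC

Throughout, $c$ and $C$ are positive absolute constants. Fix parameters $R,G>0$ with $RG\ge1$, and $\nu\ge1$. Define
$$\text{SGLD: }\ \tau=\frac1{G^2},\ \ \vartheta=1;\qquad\quad\text{SGHMC: }\ \tau=\frac{\gamma}{uG^2},\ \ \vartheta=\min\{1,\gamma\tau\},$$
and let
$$b_*=\log_2(RG)+\tfrac32\log_2(1/\vartheta).$$
Up to a constant, $\tau$ is the time a force of size $G$ needs to overcome the noise. We consider small steps: $2\eta\le\tau$, and also $\gamma\eta\le1$ for SGHMC. Let $N=2^L$ be the largest power of two with $N\eta\le\tau$.

**Assumption 1 (Average magnitudes at step $k$).** $\mathbb E\|x_k\|_1\le Rd$, $\ \mathbb E\|g_k\|_1\le Gd$ and, for SGHMC, $\mathbb E\|v_k\|_1\le\nu\sqrt u\,d$.

For SGLD we take $\nu=1$. The assumption is used only to bound memory.

### 3.1 Lossless Gradient Accumulators

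**Theorem 1.** *The accumulator of Appendix A has the following properties, for both SGHMC and SGLD.*

*(a) It is lossless. Apart from reading and writing its state, it uses $O(L^2)$ expected arithmetic operations per weight per step.*

*(b) If Assumption 1 holds at the steps in $[k-2N,k]$, then*
$$\mathbb E|\mathsf s_k|\le d\,(b_*+2\log_2\nu+C).$$

*(c) Let $\mathcal E$ be the event that the inequalities of Assumption 1 hold, without the expectations, at all steps up to $K$. For $0<\delta<1$, outside an event of probability $\delta$, $\mathcal E$ implies*
$$\max_{k\le K}|\mathsf s_k|\le d\,(b_*+2\log_2\nu+C)+CL^3\log(2KL/\delta).$$

By part (c), a fixed memory of that size reproduces $K$ steps to total variation error $\delta+\mathbb P(\mathcal E^c)$. The last term is shared among all $d$ weights. Since the source is arbitrary, the theorem also reproduces the full-precision-accumulator algorithms SGHMCLP-F and SGLDLP-F of Wang et al. (2024) and Zhang et al. (2022), using low-precision storage.

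The idea is to draw the noise in advance. A drift of size $\eta G$ is small compared with noise of size $\sqrt\eta$, so a maximal coupling usually absorbs it without changing the noise. Occasionally the noise is changed, and we call the change a *carry*. A carry is handed, as a drift, to another share of the noise that acts on time windows twice as long, and is then forgotten. The coupling preserves signs, so the expected total size of the carries does not grow from level to level. Consequently all but the top few levels are almost always empty.

For non-log-concave sampling, the theorem removes the dependence of precision on accuracy.

**Corollary 2.** *Let $\pi\propto e^{-U}$, where $\nabla U$ is $M$-Lipschitz and $\langle\nabla U(x),x\rangle\ge m\|x\|^2-b$. Let $g_k$ be conditionally unbiased for $\nabla U(x_k)$, with variance at most $\sigma^2$. Put $\kappa=M/m$, and suppose $b\le d$ and $\|\nabla U(0)\|^2+\sigma^2\le Md$.*

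*(a) For every $\eta\le cm/M^2$, SGLD can be run losslessly with $\sup_k\mathbb E|\mathsf s_k|\le d(\log_2\kappa+C)$. For every $\epsilon>0$, some such $\eta$ and some $K$ give $\mathcal W_2(\mathrm{law}(x_K),\pi)\le\epsilon$.*

*(b) Take $R^2=6/m$, $G^2=5M$ and $\nu=2$. Suppose $\mathcal W_2(\mathrm{law}(x_t),\pi)\le\sqrt{d/M}$ for $t\in[k-2N,k]$. For SGHMC, suppose also that $\gamma^2\ge uM$ and $\mathbb E\|v_t\|^2\le4ud$ at these steps. Then $\mathbb E|\mathsf s_k|\le d(\frac12\log_2\kappa+C)$.*

The bounds on $b$, $\nabla U(0)$ and $\sigma$ only serve to make the bit counts explicit.

### 3.2 Optimal Precision

**Theorem 3.** *(a) For every lossless accumulator there are a time $K$ and a gradient source such that*
$$\mathbb E|\mathsf s_K|\ge d\,(b_*-C),$$
*and Assumption 1 holds at all steps up to $K$ with $(CR,CG,C)$ in place of $(R,G,\nu)$.*

*(b) Consider any procedure whose output is decoded from a prefix-free string $\mathsf s$ and the tape. Suppose that, for each target $\mathcal N(\theta,I/M)$ with $\theta\in[-R,R]^d$, the output is within $\sqrt{d/M}$ of the target in $\mathcal W_2$. Then $\mathbb E|\mathsf s|\ge d(\log_2(R\sqrt M)-C)$ for some $\theta$.*

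Rescaling $R$ and $G$ by constants changes $b_*$ by a constant, so part (a) matches Theorem 1. Its source uses feedback and is not the gradient of a fixed energy. Part (b) shows that the term $\log_2(RG)$ is needed even for approximate sampling of fixed Gaussian targets, where $G\asymp\sqrt M$ at equilibrium.

It is essential that the decoder can revisit old randomness. Suppose that $\mathrm{Dec}_k$ reads only a dither independent of $x_{k-1}$, as in quantization performed afresh at each step. Then $\mathbb E|\mathsf s_k|\ge I(x_{k-1};x_k)$. For SGLD on $\mathcal N(0,R^2I)$, with $\eta\le R^2$ and $k\eta\ge R^2$, this information is at least $d(\log_2(R/\sqrt\eta)-C)$.

### 3.3 Dimension-Free Memory

A known Gaussian prior can be moved into the linear part of the update. For $U(x)=\|x\|^2/(2R_0^2)+f(x)$, SGLD becomes
$$x_{k+1}=Ax_k-\eta g_k+\xi_k,\qquad A=1-\eta/R_0^2,\qquad \xi_k\sim\mathcal N(0,2\eta I),\qquad x_0=0,\tag{2}$$
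where $g_k$ now estimates $\nabla f(x_k)$.

**Theorem 4.** *Let $\eta\le R_0^2/2$, $0<\delta\le1/2$, and $\mathcal L=\log\big(2K(1+R_0\Gamma)R_0^2/(\eta\delta)\big)$. There is an accumulator with a fixed memory of*
$$C\,(1+R_0^2\Gamma^2)\,\mathcal L^5\ \text{ bits}$$
*such that, in every dimension and for every source with $\|g_k\|_2\le\Gamma$, the law of $(x_0,\dots,x_K)$ is within total variation $\delta$ of (2). If $K\eta\ge R_0^2$, every fixed-memory accumulator with this guarantee needs at least $c\min\{d,R_0^2\Gamma^2\}-C$ bits.*

The bound does not contain $d$, even in a logarithm, and no convexity or low-rank structure is assumed. The method runs in polynomial time but is slower than that of Theorem 1.

## 4 Conclusion

With re-readable randomness, SGHMC and SGLD can be stored in low precision with no change to their law. The optimal number of bits per weight is $b_*$ up to a constant, and under a strong Gaussian prior the total memory can be far below the number of weights.

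These results concern storage. They assume an ideal tape and exact temporary arithmetic, and they do not count the workspace used to compute a gradient. We have not optimized the constants or run experiments.

## A Technical Detail

### A.1 The Scalar Quantizer

The quantizer is the classical maximal coupling of two Gaussians, with its residual encoded by rejection sampling. A *cell* consists of independent variables: $\chi\sim\mathcal N(0,1)$, uniforms $p_0,p_1,\dots$, and $E_1,E_2,\dots$ with density $\frac12e^{-|y|}$. Let $\varphi$ be the standard normal density. On input $\alpha\in\mathbb R$, proceed as follows.

1. If $p_0\le\varphi(\chi-\alpha)/\varphi(\chi)$, output $Y=\chi$ and the empty code, of length $\ell=0$.
2. Otherwise, let $\bar\alpha$ be the integer nearest to $\alpha$, and let $f_\alpha$ be the density proportional to $(\varphi(y-\alpha)-\varphi(y))_+$. Find the first $r\ge1$ with $p_r\le 2f_\alpha(\bar\alpha+E_r)e^{|E_r|}/C_0$. Output $Y=\bar\alpha+E_r$ and the code $(\bar\alpha,r)$. Written in unary, it has length $\ell=|\bar\alpha|+r+2$.

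The difference $\hat D=Y-\chi$ can be recovered from the code and the cell, without knowing $\alpha$.

**Lemma 5.** *For a suitable absolute constant $C_0$, we have $Y\sim\mathcal N(\alpha,1)$, and in case 2 the index $r$ is geometric with mean $C_0$. Moreover $\mathbb E|\hat D|=|\alpha|$ and $\mathbb E\ell\le C|\alpha|$. For $0\le t\le c$,*
$$\mathbb Ee^{t|\hat D|}\le e^{(t+Ct^2)|\alpha|},\qquad \mathbb Ee^{t\ell}\le e^{Ct|\alpha|}.$$

### A.2 Windows and Noise

Divide time into *epochs* of $N$ steps. We describe one coordinate in one epoch, with local time $0\le k\le N$ and initial state $z_0$. Different coordinates and epochs use disjoint parts of the tape.

A *window* of level $j\in\{0,\dots,L\}$ is a dyadic interval $I=[I^-,I^+)\subseteq[0,N)$ of length $2^j$. Level-0 windows are *leaves*, and $[0,N)$ is the *root*. Put
$$\tau_j=2^j\eta,\qquad w_j=\frac{2^{-(L-j)/2}}{\sum_{i=0}^L2^{-i/2}}\ \ge\ \tfrac14\,2^{-(L-j)/2}.$$
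The tape supplies independent noises $\zeta^j_k\sim\mathcal N(0,w_j\Sigma)$.

Let $S_n=\sum_{i<n}A^i\Sigma(A^\top)^i$, and let $\Lambda_j$ be the upper triangular matrix with positive diagonal such that $\Lambda_j\Lambda_j^\top=w_jS_{2^j}$. For a level-$j$ window $I$ and $k\in I$, define
$$\chi_I=\Lambda_j^{-1}\sum_{t\in I}A^{I^+-1-t}\zeta^j_t,\qquad H_I(k)=\Sigma\,(A^\top)^{I^+-1-k}S_{2^j}^{-1}.$$
Then $\chi_I$ is standard Gaussian, and Gaussian conditioning gives
$$\zeta_k^j=H_I(k)\Lambda_j\chi_I+\zeta^\perp_{I,k}\qquad(k\in I),\tag{3}$$
with $\zeta_I^\perp$ independent of $\chi_I$. Complete each component of $\chi_I$ to a cell, using fresh variables from the tape.

### A.3 The Update

The *receiver* of a non-root window $J$ is the window $I$ of twice its length that starts where the parent of $J$ ends, if $I$ lies in the epoch. We write $J\to I$. If $J$ has level $j$, then $I^+-J^+\in\{2\cdot2^j,\,3\cdot2^j\}$.

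Each window is processed at step $I^-$, with input
$$a_I=\begin{cases}Bg_k&\text{if }I=\{k\},\\[2pt] A^Nz_0&\text{if $I$ is the root},\\[2pt] \sum_{J\to I}A^{I^+-J^+}D_J&\text{otherwise.}\end{cases}$$
If $I$ has level $j$, apply the quantizer to each component of $\alpha_I=\Lambda_j^{-1}a_I$ to obtain $Y_I$. Put $\hat D_I=Y_I-\chi_I$, and define the *carry* $D_I=\Lambda_j\hat D_I$.

The trajectory is defined by the recursion (1), with
$$\xi_k=\sum_{j=0}^L\zeta_k^j+\sum_{I\ni k}H_I(k)(D_I-a_I).\tag{4}$$

### A.4 Decoding and Storage

Let $W_k^j=\sum_{t<k}A^{k-1-t}\zeta^j_t$ and $W_k=\sum_jW_k^j$. For a level-$j$ window, let
$$\Phi_I(k)=\sum_{t\in I,\ t<k}A^{k-1-t}H_I(t)=\begin{cases}0&k\le I^-,\\ S_{k-I^-}(A^\top)^{I^+-k}S_{2^j}^{-1}&I^-<k\le I^+,\\ A^{k-I^+}&k\ge I^+.\end{cases}$$
For a leaf, $H_I$ is the identity, so the term $-a_I$ in (4) cancels $Bg_k$. Unrolling (1) and substituting the other inputs gives
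$$z_k=A^kz_0+\Phi_{\rm root}(k)\big(D_{\rm root}-A^Nz_0\big)+W_k+\sum_{J\ne\rm root}\Psi_J(k)D_J.\tag{5}$$
Here $\Psi_J(k)=\Phi_J(k)-\Phi_I(k)A^{I^+-J^+}$ if $J\to I$, and $\Psi_J=\Phi_J$ if $J$ has no receiver.

Call a non-root window $J$ *live* at time $k$ if $J^-<k$ and, when $J\to I$, also $k<I^+$. If $J$ is not live, then $\Psi_J(k)=0$. A live level-$j$ window has $k-4\cdot2^j<J^-<k$, so at most four windows per level are live.

At $k=N$, the terms containing $z_0$ in (5) cancel. Thus $z_N$ is determined by the tape, the root's code, and the codes of the windows live at time $N$. We call these codes the *checkpoint* of the epoch.

The state $\mathsf s_k$ consists of the previous epoch's checkpoint, if there is one, and the codes of the currently live windows. This suffices for decoding: the checkpoint gives $z_0$, from which the current root's output is recomputed, and then (5) gives $z_k$. It also suffices for the update, because $J\to I$ implies that $J$ is live at time $I^-$.

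The codes are written as follows.

- **Live windows.** List only the nonempty codes. Give each level-$j$ entry a header of $L-j+O(1)$ bits identifying its level, window and component. End each list with one terminating bit.
- **The root in a checkpoint.** Use a scale $\mu\ge1$, equal to $\mu^x=\nu RG/\vartheta$ for the position and $\mu^v=\nu/\sqrt\vartheta$ for the velocity. Write the last $\lceil\log_2\mu\rceil$ bits of $|\bar\alpha|$ in binary, and the remaining quotient and $r$ in unary. With a sign and a flag for the empty code, this takes at most
$$\log_2\mu+|\alpha|/\mu+r+C\ \text{ bits},\tag{6}$$
where $r=0$ for the empty code.

These strings are self-delimiting, so their concatenation over the coordinates is prefix-free.

## B Proof of Main Theorems

### B.1 Proof of Theorem 1

**Exactness.** For each window, group its cells and its residuals $\zeta_I^\perp$, over all coordinates, into one block. These blocks are independent of each other and of $\mathcal R$. Order the windows of all epochs by starting time, breaking ties arbitrarily.

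The state $z_k$ depends only on $\mathcal R$ and on blocks that start before $k$. Hence $\alpha_I$ is determined by $\mathcal R$ and the blocks preceding $I$. Conditionally on these, Lemma 5 shows that $Y_I-\alpha_I$ is standard Gaussian and independent of $\zeta_I^\perp$. By (3), the contribution of $I$ to (4) is
$$\zeta_k^j+H_I(k)(D_I-a_I)=H_I(k)\Lambda_j(Y_I-\alpha_I)+\zeta^\perp_{I,k}\qquad(k\in I).$$
Its conditional law is therefore that of an independent $\mathcal N(0,w_j\Sigma)$ sequence, in each coordinate independently.

This law does not depend on the conditioning. So the contributions of all windows are independent of each other and of $\mathcal R$. Since $\sum_jw_j=1$, the $\xi_k$ are independent $\mathcal N(0,\Sigma)$ variables, independent of $\mathcal R$. The trajectory is the same function of $(\mathcal R,\xi)$ as in (1), which proves losslessness.

**Running time.** Generate each Gauss–Markov process $W^j$ from the tape by drawing $W_N^j$ and then successive conditional midpoints. Any one value can then be read in $O(L)$ operations. Each $\chi_I=\Lambda_j^{-1}(W^j_{I^+}-A^{2^j}W^j_{I^-})$ needs two values. A step needs $O(L)$ values and $O(L)$ quantizer calls, each of constant expected cost. All matrices involved have closed forms. This proves (a).

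**Covariance estimates.** For SGLD, $\Lambda_j=\sqrt{2w_j\tau_j}$. For SGHMC, $S_{2^j}=\Sigma(\tau_j)$, and direct integration gives
$$\Lambda_j=\begin{pmatrix}\lambda_j^x&\rho_j\lambda^v_j\\0&\lambda_j^v\end{pmatrix},\qquad \rho_j=\frac{\tanh(\gamma\tau_j/2)}{\gamma},$$
$$(\lambda_j^v)^2=w_ju(1-e^{-2\gamma\tau_j}),\qquad(\lambda_j^x)^2=\frac{2w_ju}{\gamma^2}\big(\gamma\tau_j-2\tanh(\gamma\tau_j/2)\big).$$
With $h_j=\min\{\tau_j,1/\gamma\}$, it follows that
$$\lambda_j^v\asymp\sqrt{w_ju\gamma h_j},\qquad\lambda_j^x\asymp h_j\sqrt{w_ju\gamma\tau_j},\qquad\rho_j\le h_j,\qquad\beta(\tau_j)\le h_j.\tag{7}$$

**The root.** We have $\tau/2<\tau_L\le\tau$ and $w_L\ge1/4$. For SGLD, this gives $|\alpha|\le CG|x_0|$.

For SGHMC, (7) gives $\lambda_L^x\asymp\vartheta/G$, $\lambda_L^v\asymp\sqrt{u\vartheta}$ and $h_L\le\vartheta/\gamma$. Therefore
$$|\alpha^x|\le C\Big(\frac{G|x_0|}{\vartheta}+\frac{G|v_0|}{\gamma}\Big),\qquad|\alpha^v|\le\frac{C|v_0|}{\sqrt{u\vartheta}}.$$
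Note that $\sqrt uG/\gamma\le\vartheta^{-1/2}\le RG/\vartheta$. So for each component, the sum of $|\alpha|/\mu$ over the coordinates is at most $Cd$. This holds in expectation under (b), and pathwise on $\mathcal E$ under (c).

By (6), the root codes use at most $d(b_*+2\log_2\nu+C)+\sum r$ bits, in the same sense. The sum $\sum r$ has mean at most $Cd$. By the exponential moment of the geometric law, it exceeds $Cd+C\log(1/\delta')$ with probability at most $\delta'$.

**The live windows.** Fix a local time $k\le N$ and a level $j<L$. Let $\mathcal S_j$ be the set of live level-$j$ windows. For $i<j$, let $\mathcal S_i$ consist of the windows whose receiver belongs to $\mathcal S_{i+1}$. Then $\mathcal S_0$ contains at most $4\cdot2^j$ steps, all earlier than $k$. Below, a sum over $\mathcal S_i$ also runs over the $d$ coordinates.

**Lemma 6.** *Let $\mathsf e\ge0$. Suppose that $\sum_{\mathcal S_0}|g_t|\le4\cdot2^jGd$ and that, for each $i<j$ and each component,*
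$$\sum_{\mathcal S_i}|\hat D|\le\Big(1+\frac1L\Big)\sum_{\mathcal S_i}|\alpha|+\mathsf e.\tag{8}$$
*Then $\sum_{\mathcal S_j}\|\alpha\|_1\le C2^{-(L-j)/4}d+C\mathsf e$. The same holds with every sum replaced by its expectation.*

Including headers, the list of live codes has length at most
$$d+C\sum_{j<L}(L-j)\sum_{\mathcal S_j}\ell,\tag{9}$$
where the last sum includes all components.

For (b), Lemma 5 gives (8) in expectation with $\mathsf e=0$, and it gives $\mathbb E\ell\le C\,\mathbb E|\alpha|$. So (9) has expectation at most
$$d+Cd\sum_{j<L}(L-j)2^{-(L-j)/4}\le Cd.$$
The state contains two such lists and one set of root codes. All the moments used belong to steps in $[k-2N,k]$. This proves (b).

For (c), consider any fixed set of cells. Each input is determined before its block is revealed, so Lemma 5 gives, for $t\le c$,
$$\mathbb E\exp\Big(t\sum|\hat D|-(t+Ct^2)\sum|\alpha|\Big)\le1,\qquad\mathbb E\exp\Big(c\sum\ell-C\sum|\alpha|\Big)\le1.$$
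Take $t$ to be a small constant divided by $L$. By Markov's inequality, (8) holds with $\mathsf e=CL\log(1/\delta')$, except with probability $\delta'$. Likewise $\sum\ell\le C\sum|\alpha|+C\log(1/\delta')$, except with probability $\delta'$.

We need at most $CKL^2$ such inequalities, including those for the roots. Take $\delta'=\delta/(CKL^2)$. On $\mathcal E$ and outside the exceptional events, Lemma 6 bounds (9) by $Cd+CL^2\mathsf e$. This proves (c). ∎

### B.2 Proof of Corollary 2

The assumptions imply $m\le M$. For $\eta\le m/(2M^2)$, expanding the SGLD update gives
$$\mathbb E\|x_{k+1}\|^2\le(1-\eta m)\,\mathbb E\|x_k\|^2+\eta\big(2b+2d+2\eta\|\nabla U(0)\|^2+\eta\sigma^2\big).$$
Hence $\mathbb E\|x_k\|^2\le5d/m$ and $\mathbb E\|g_k\|^2\le12M^2d/m$. By Cauchy–Schwarz, Assumption 1 holds with $R^2=5/m$ and $G^2=12M^2/m$. Theorem 1 gives the memory bound in (a).

The convergence statement is standard for the full-precision chain. The target satisfies a logarithmic Sobolev inequality, so the Langevin diffusion converges to it in $\mathcal W_2$ (Raginsky et al., 2017). Fix a time $T$ at which the error is at most $\epsilon/2$. The gradient noise accumulated by time $T$ is a martingale of variance at most $T\eta\sigma^2$. The usual Gronwall estimate for the Euler scheme therefore shows that SGLD at time $T$ converges to the diffusion in mean square as $\eta\to0$. Losslessness transfers the conclusion.

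For (b), integration by parts gives $\mathbb E_\pi\|\nabla U\|^2\le Md$ and $\mathbb E_\pi\|x\|^2\le(b+d)/m$. The Wasserstein hypothesis then gives $\mathbb E\|g_t\|^2\le5Md$ and $\mathbb E\|x_t\|^2\le6d/m$. Since $\vartheta\ge1/5$, Theorem 1 applies with $b_*\le\frac12\log_2\kappa+C$. ∎

### B.3 Proof of Theorem 3

Information and entropy are measured in bits. If $\theta$ is independent of the tape and $z$ is decoded from $\mathsf s$ and $\omega$, then
$$I(\theta;z)\le I(\theta;\mathsf s\mid\omega)\le\mathbb E|\mathsf s|.\tag{10}$$

For (b), draw $\theta$ uniformly from $[-R,R]^d$. The output satisfies $\mathbb E\|x-\theta\|^2\le4d/M$. The Gaussian maximum-entropy bound gives $I(\theta;x)\ge d\log_2(2R)-\frac d2\log_2(8\pi e/M)$, as required.

For (a), losslessness lets us compute $I(\theta;z_K)$ under (1). We use independent copies of a one-coordinate source. Its force is the sum of an open-loop term depending on $\theta$ and a feedback term. The feedback depends only on the error $e_k$, defined as the state minus the noiseless response to the open-loop term. By linearity, $e$ is independent of $\theta$. Throughout, $K$ is a sufficiently large multiple of $N$.

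**Case 1: $\vartheta=1$.** For SGLD, put $y=x$ and $\eta'=\eta$. For SGHMC, put $y=x+v/\gamma$ and $\eta'=u\eta/\gamma$. In both cases,
$$y_{k+1}=y_k-\eta'g_k+\mathcal N(0,2\eta'),\qquad N\eta'\asymp G^{-2}.$$
Let $\theta$ be uniform on $[-1,1]$, and use the open-loop force $-R\theta/(K\eta')$. In each epoch, add the constant feedback force equal to the initial error in $y$ divided by $N\eta'$.

The error in $y$ at the end of each epoch is then $\mathcal N(0,2N\eta')$. It follows that $\mathbb E|g_k|\le CG$ and $\mathbb E|y_k|\le CR$. For SGHMC, $\sqrt u/\gamma\le1/G\le R$, so
$$\mathbb E|v_k|\le\sqrt u+CuG/\gamma\le C\sqrt u,\qquad\mathbb E|x_k|\le CR.$$
Finally, $y_K$ is $R\theta$ plus independent Gaussian noise of standard deviation $O(1/G)$. Hence $I(\theta;y_K)\ge\log_2(RG)-C$.

**Case 2: $\vartheta<1$.** Hold the feedback constant on each half of an epoch. A half has duration $t=\tau_L/2\asymp\tau$, and $\gamma t\le1/2$.

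Measure position in units of $uGt^2$, velocity in units of $uGt$, and force in units of $G$. In these units, $A(t')$, $B(t')$ and $\Sigma(t')$ are bounded by absolute constants for $t'\le2t$. A direct calculation gives
$$\big|\det\big(A(t)B(t),\,B(t)\big)\big|=\Big(\frac{1-e^{-\gamma t}}{\gamma t}\Big)^2\ge c.$$
So we can choose the two feedback forces, as bounded linear functions of the epoch's initial error $e$, to cancel $A(2t)e$. The error at each epoch's end is then $\mathcal N(0,S_N)$.

In the original units, the feedback has mean magnitude at most $CG$, and at all times
$$\mathbb E|e^x_k|\le C\vartheta/G,\qquad\mathbb E|e_k^v|\le C\sqrt{u\vartheta}.$$
Also, $\sqrt{\det S_N}\le C\vartheta^{3/2}\sqrt u/G$.

Let $\theta$ be uniform on $[-1,1]^2$, and put $T=1/(\sqrt uG)$. Then $2\eta\le\tau\le T$ and $\gamma T<1$. The open-loop force has two parts.

- Apply $-\theta_1\gamma R/(uK\eta)$ throughout. The response has $|x|\le R$ and $|v|\le R/(K\eta)$. Its final value tends to $\theta_1(R,0)$ as $K\to\infty$.
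- Apply $-\theta_2G$ during a final interval of duration between $T/2$ and $T$. The response has $|x|\le1/G$ and $|v|\le\sqrt u$. Its final velocity is $\theta_2$ times a number that is at least $c\sqrt u$.

The required moment bounds hold up to time $K$. Moreover, $z_K=F\theta+e_K$ for a matrix $F$ with $|\det F|\ge cR\sqrt u$. Writing $h$ for differential entropy,
$$I(\theta;z_K)\ge h(F\theta)-h(e_K)\ge\log_2\frac{R\sqrt u}{\vartheta^{3/2}\sqrt u/G}-C=b_*-C.$$
In both cases, sum over the coordinates and apply (10). ∎

### B.4 Proof of Theorem 4

Here a carry has $d$ coordinates and cannot be stored. We store only its inner products with a few candidate noise vectors. Let $C_1$ be a sufficiently large absolute constant. The constants $c$ and $C$ in Steps 1–3 do not depend on $C_1$.

**Step 1: decomposing the drift.** Redefine $N=2^L$ as the largest power of two with $N\eta\le R_0^2$. Then $1/4\le A^N\le e^{-1/2}$ and $L\le C\mathcal L$.

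Use all dyadic windows in $[0,\infty)$ of levels $0,\dots,L$, without epochs. Below level $L$, define receivers as before. The receiver of a level-$L$ window is the next level-$L$ window. Define vectors in $\mathbb R^d$ by
$$a_{\{k\}}=-\eta g_k,\qquad a_I=\sum_{J\to I}A^{I^+-J^+}a_J\quad\text{for non-leaves }I.$$
Each step feeds a single chain of receivers. Thus, for $I$ of length $n$,
$$a_I=-\eta\sum_{t\le I^-}q_{I,t}\,g_t,\qquad q_{I,t}\in\{0,A^{I^+-1-t}\},\qquad\sum_tq_{I,t}\le2n.\tag{11}$$
Below level $L$, only steps $t\ge I^--2n$ contribute. At level $L$, the steps before $I^--C_1\mathcal LN$ have total weight at most $2Ne^{-C_1\mathcal L/2}$.

Define scalar sequences
$$H_I(k)=\mathbf 1_{k\in I}\frac{A^{I^+-1-k}}{\sum_{i<n}A^{2i}},\qquad\psi_J=H_J-A^{I^+-J^+}H_I\quad(J\to I).$$
For $J$ of length $n$, the sequence $\psi_J$ is supported in $[J^-,J^-+4n)$, and $\|\psi_J\|_2^2\le32/n$. The definitions give
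$$\sum_Ja_J\psi_J(k)=-\eta g_k,\qquad\sum_{t<k}A^{k-1-t}\psi_J(t)=0\quad(k\ge I^+).\tag{12}$$

**Step 2: placing the drift in the noise.** Group the windows by level and by index modulo four. Within each of these $4(L+1)$ groups, the sequences $\hat\psi_J=\psi_J/\|\psi_J\|_2$ are orthonormal. Set
$$P=\lceil C_1(1+R_0^2\Gamma^2)\mathcal L^2\rceil,\qquad\varsigma^2=\frac{\eta}{2(L+1)P}.$$
Give each group $P$ independent noise sequences with entries $\mathcal N(0,\varsigma^2I)$. Let $\zeta_k$ be the sum of all these sequences, so that $\zeta_k\sim\mathcal N(0,2\eta I)$.

Let $\varsigma\chi_{J,i}$ be the coefficient along $\hat\psi_J$ of the $i$th sequence in the group of $J$. The $\chi_{J,i}$ are independent standard Gaussian vectors, independent of the orthogonal remainders of the sequences.

Put $\alpha_J=a_J\|\psi_J\|_2/(P\varsigma)$. By (11),
$$\|\alpha_J\|^2\le\frac{256R_0^2\Gamma^2(L+1)}{P}\le\frac{C}{C_1\mathcal L}.\tag{13}$$
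At step $J^-$ we will select vectors $Y_{J,i}$. Define the trajectory by
$$x_{k+1}=Ax_k+\zeta_k+\varsigma\sum_{J,i}(Y_{J,i}-\chi_{J,i})\hat\psi_J(k).\tag{14}$$
By the first identity in (12), this is (2) with
$$\xi_k=\zeta_k+\varsigma\sum_{J,i}(Y_{J,i}-\alpha_J-\chi_{J,i})\hat\psi_J(k).$$
In other words, each coefficient $\chi_{J,i}$ is replaced by $Y_{J,i}-\alpha_J$. It therefore suffices to make each $Y_{J,i}$ nearly $\mathcal N(\alpha_J,I)$, conditionally on $\mathcal R$, the noise sequences, and the tape variables used for earlier selections.

**Step 3: selection from short registers.** For each $(J,i)$, the tape provides $P'=\lceil C_1\mathcal L\rceil$ fresh candidates $E_r\sim\mathcal N(0,I)$ and uniforms $p_r$.

By (11), $\langle\alpha_J,E_r\rangle$ is a fixed linear combination of the numbers $\langle g_t,E_r\rangle$. Accumulate it in a register as the gradients arrive. Round each term to a dyadic grid of spacing at most $2^{-C_1\mathcal L}$, and saturate the register at $\pm2$. At level $L$, omit the steps before $J^--C_1\mathcal LN$.

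Let $\hat s_r$ be the final register value. Select the first candidate with $p_r\le e^{\hat s_r-1}$, or the first candidate if none qualifies.

These registers do not affect the trajectory before the selection is made. So under the conditioning of Step 2, the gradients up to step $J^-$ are fixed and the candidates are still independent standard Gaussians. Every unrounded partial sum is then a centered Gaussian with the variance bound (13). The omitted part has standard deviation at most $Ce^{-C_1\mathcal L/2}$.

There are at most $K\le e^{\mathcal L}$ terms. A union bound shows that, except with probability $e^{-cC_1\mathcal L}$, none of these registers saturates and each is within $e^{-cC_1\mathcal L}$ of $\langle\alpha_J,E_r\rangle$. After decreasing $c$, our rule therefore agrees with the ideal rule
$$p_r\le e^{\langle\alpha_J,E_r\rangle-1},$$
except with probability $e^{-cC_1\mathcal L}$.

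The ideal rule accepts each candidate with probability at least $1/(2e)$. An accepted candidate has density proportional to
$$e^{-\|y\|^2/2}\min\{e^{\langle\alpha_J,y\rangle},e\}.$$
This is the unnormalized $\mathcal N(\alpha_J,I)$ density, reduced only on $\{\langle\alpha_J,y\rangle>1\}$. By (13), that set has $\mathcal N(\alpha_J,I)$-probability at most $e^{-cC_1\mathcal L}$.

Each selection thus has conditional total variation error at most $Ce^{-cC_1\mathcal L}$. The first $K$ steps involve at most $(2K+L+1)P\le CC_1e^{C\mathcal L}$ selections. Coupling them successively gives total error at most $\delta$ when $C_1$ is large enough.

**Step 4: memory.** At any time, $O(\mathcal L)$ windows are accumulating inner products: at most three at each lower level, and $O(\mathcal L)$ at level $L$. Each uses $PP'$ registers of $O(\mathcal L)$ bits. This totals $O((1+R_0^2\Gamma^2)\mathcal L^5)$ bits.

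By (14) and the second identity in (12), decoding $x_k$ needs only the tape and the selected indices of the windows with $J^-<k<I^+$, where $J\to I$. There are at most four such windows per level, so the indices fit within the same bound.

**Lower bound.** By decreasing $\Gamma$, assume $R_0^2\Gamma^2\le d$. We may also assume $R_0^2\Gamma^2\ge320$, since otherwise the claim is trivial.

Let $\theta$ be uniform on $\{\pm\Gamma/\sqrt d\}^d$, and take $g_k=\theta$. Under (2), conditionally on $\theta$,
$$x_K\sim\mathcal N(-a\theta,s^2I),\qquad R_0^2/2\le a\le R_0^2,\qquad s^2\le2R_0^2.$$
By the inequalities of Chebyshev and Markov, the event
$$\mathcal F=\big\{\langle\theta,x_K\rangle\le-R_0^2\Gamma^2/4,\ \ \|x_K\|^2\le30R_0^2d\big\}$$
has probability at least $0.8$. Under the accumulator, it has probability at least $0.3$.

For each fixed string $\mathsf s$, the vector $\mathrm{Dec}_K(\mathsf s,\omega)$ is independent of $\theta$. By Hoeffding's inequality, it satisfies $\mathcal F$ with probability at most $e^{-R_0^2\Gamma^2/960}$. With $S$ bits of memory, a union bound over the strings gives $0.3\le2^Se^{-R_0^2\Gamma^2/960}$, which proves the claim. ∎

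## C Technical Proofs

### C.1 Proof of Lemma 5

The case $\alpha=0$ is immediate, and by symmetry we may take $\alpha>0$.

Case 1 contributes the subdensity $\min\{\varphi(y),\varphi(y-\alpha)\}$. Case 2 has probability $p=\mathbb P(|\chi|\le\alpha/2)$, and
$$\tfrac13\min\{\alpha,1\}\le p\le\min\{\alpha,1\}.$$
For $\alpha>1$, use $\varphi(y-\alpha)\le Ce^{-|y-\bar\alpha|}$. For $\alpha\le1$, the mean value theorem gives $|\varphi(y-\alpha)-\varphi(y)|\le C\alpha e^{-|y-\bar\alpha|}$. In both cases,
$$f_\alpha(y)\le\tfrac12C_0e^{-|y-\bar\alpha|}$$
for an absolute constant $C_0$. The rejection sampler is therefore valid, $r$ is geometric with mean $C_0$, and $Y\sim\mathcal N(\alpha,1)$.

In case 2 we have $\chi<\alpha/2<Y$. Hence $\hat D\ge0$ always, and
$$\mathbb E|\hat D|=\mathbb EY-\mathbb E\chi=\alpha.$$

Suppose $\alpha\le1$. Given case 2, both $Y$ and $\alpha-\chi$ have density $f_\alpha$. So $\hat D$ and $\ell$ have conditional exponential tails with absolute constants. Since $p\le\alpha$,
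$$\mathbb Ee^{t\hat D}\le1+t\alpha+t^2\,\mathbb E[\hat D^2e^{t\hat D}]\le1+(t+Ct^2)\alpha,\qquad\mathbb Ee^{c\ell}\le1+C\alpha.$$

Suppose $\alpha>1$. Then $\hat D-\alpha=(Y-\alpha)-\chi$ is a difference of two standard Gaussians. Cauchy–Schwarz gives $\mathbb Ee^{t\hat D}\le e^{t\alpha+2t^2}\le e^{(t+2t^2)\alpha}$. Also $\ell\le\alpha+r+3$, so $\mathbb Ee^{c\ell}\le e^{C\alpha}$.

In both cases, Jensen's inequality gives the remaining bounds on $\mathbb Ee^{t\ell}$ and $\mathbb E\ell$. ∎

### C.2 Proof of Lemma 6

Put $\mathsf g=\eta\sum_{\mathcal S_0}|g_t|\le4\tau_jGd$. We use $(1+1/L)^L\le e$. We also use that each of the sequences $\Lambda_i$ (for SGLD), $\lambda^x_i$ and $\lambda_i^v$ has partial sums bounded by $C$ times the last term. This follows from (7) and the geometric growth of $w_i$.

**SGLD.** Let $X_i=\sum_{\mathcal S_i}|a|$. Then $X_0=\mathsf g$, and (8) gives $X_{i+1}\le(1+1/L)X_i+\Lambda_i\mathsf e$. Hence
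$$\sum_{\mathcal S_j}|\alpha|=\frac{X_j}{\Lambda_j}\le\frac{C\mathsf g}{\sqrt{w_j\tau_j}}+C\mathsf e\le Cd\sqrt{\frac{\tau_j}{\tau w_j}}+C\mathsf e.$$

**SGHMC.** Let $X_i,V_i$ be the sums over $\mathcal S_i$ of $|a^x|,|a^v|$. Let $X_i',V_i'$ be the corresponding sums for $D$. The triangular form of $\Lambda_i$ gives
$$\alpha^v=\frac{a^v}{\lambda_i^v},\qquad\alpha^x=\frac{a^x-\rho_ia^v}{\lambda_i^x},\qquad D^v=\lambda^v_i\hat D^v,\qquad D^x=\lambda_i^x\hat D^x+\rho_iD^v.$$
Therefore (7) and (8) imply
$$V_i'\le\Big(1+\frac1L\Big)V_i+\lambda_i^v\mathsf e,\qquad X_i'\le\Big(1+\frac1L\Big)(X_i+h_iV_i)+h_iV_i'+\lambda_i^x\mathsf e.$$
A carry is propagated to its receiver by $A(2\tau_i)$ or $A(3\tau_i)$, so
$$V_{i+1}\le e^{-\gamma\tau_{i+1}}V_i',\qquad X_{i+1}\le X_i'+3h_iV_i'.$$
Initially $V_0\le u\mathsf g$ and $X_0\le u\mathsf gh_0$. Since $\gamma\tau_0\le1$, the velocity recursion gives
$$V_i,\ V_i'\le C\big(u\mathsf g\,e^{-\gamma\tau_i}+\lambda_i^v\mathsf e\big).$$
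Insert this in the position recursion. Using $\sum_{i<j}h_ie^{-\gamma\tau_i}\le Ch_j$ and $h_j\lambda_j^v\le C\lambda_j^x$, we obtain
$$X_j\le C\big(u\mathsf gh_j+\lambda_j^x\mathsf e\big).$$
Finally, (7) and the inequality $e^{-\gamma\tau_j}/\sqrt{h_j}\le1/\sqrt{\tau_j}$ give
$$\sum_{\mathcal S_j}\|\alpha\|_1\le\frac{X_j+h_jV_j}{\lambda_j^x}+\frac{V_j}{\lambda_j^v}\le\frac{Cu\mathsf g}{\sqrt{w_ju\gamma\tau_j}}+C\mathsf e\le Cd\sqrt{\frac{\tau_j}{\tau w_j}}+C\mathsf e.$$

In both cases, $\tau_j/(\tau w_j)\le4\cdot2^{-(L-j)/2}$, which proves the bound. Every inequality used is linear in the sums and has deterministic coefficients, so the same argument applies to their expectations. ∎
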